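# Probe-and-Plan: One Loss-Driven LR Scheduler Is Asymptotically Optimal for One-Pass SGD on Smooth Gaussian Multi-Index Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transferable learning rate (LR) scheduler reads the training losses of an unfamiliar task and sets the LR of stochastic gradient descent (SGD) without further tuning. We ask whether it can match the best schedule designed with full knowledge of the task. We study one-pass SGD with batch size one, bounded LRs and $O(d)$ steps, on smooth multi-index tasks with $d$-dimensional Gaussian inputs. These include non-convex networks of fixed width and depth, and their covariance, architecture, loss and labels are all unknown to the scheduler. We construct one scheduler whose final population loss is, with high probability, within $\exp(-c\sqrt{\log d})$ of that of any competitor that fixes each LR before seeing the current sample. It spends a vanishing fraction of a single run on a fixed probe, from which it predicts the loss of every schedule. We also prove that every loss-only scheduler loses at least $\exp(-14\sqrt{\log d})$ on some task, with probability at least $1/3$. The optimal price of transfer on this class is therefore $\exp(-\Theta(\sqrt{\log d}))$. Pre-set schedules and schedulers with a bounded window of past losses lose a constant. All results are asymptotic in $d$.

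## 1 Introduction

Stochastic gradient descent [2] is the standard way to train neural networks, and its outcome depends strongly on the LR schedule. Three kinds of methods are used to set it:

1. Pre-defined policies, such as step decay and cosine restarts [3], follow a formula whose parameters are tuned for each task.
2. Parameter-free methods [4], [5] compute the LR from gradients and distances.
3. Learned schedulers [1], [6] map the training history to the next LR.

MLR-SNet, proposed by Shu et al. [1], belongs to the third kind. Its only input is the scalar training loss, which it processes with a recurrent network. In their experiments, a scheduler trained on one task remains competitive with tuned schedules on other datasets and architectures.

It is not clear why this should be possible. On the one hand, the best LR at the start of training can depend on parts of the landscape that SGD reaches much later. On the other hand, a loss curve records the response to just one schedule, and the steps already taken cannot be undone. The convergence theorems in [1] assume that the LR stays in a prescribed decay band, and they make no comparison with the best schedule for the task.

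We settle the question for one-pass SGD on smooth Gaussian multi-index tasks, with batch size one, bounded LRs and a horizon linear in the input dimension $d$. The precise assumptions are (A1)–(A3) in Section 3. By *regret* we mean the excess final population loss over a competitor that knows the task and chooses each LR before seeing the current sample. Our contributions in this setting are as follows.

(1) One fixed probe, using only the LRs $0$, $1/2$ and $1$ for a vanishing fraction of $d$ steps, predicts the loss curve of every schedule (Theorem 1).

(2) One loss-only scheduler has regret at most $\exp(-c\sqrt{\log d})$ on every task, with high probability (Theorem 2). No convexity, meta-training or restart is needed.

(3) No loss-only scheduler has a better rate, apart from the constant in the exponent (Theorem 3). In particular, regret polynomially small in $d$ is impossible.

(4) A variant with $d^{o(1)}$ planning time has regret $O((\log d)^{-1/2})$ (Theorem 4).

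(5) A deterministic scheduler that sees only the step count and the last $K\le\sqrt d$ losses has regret at least $c/\sqrt K$ on some task (Theorem 5).

Section 2 discusses related work, and Section 3 defines the tasks and the scheduler. Section 4 states the main results. Section 5 treats computation and memory, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

**Meta learning for LR schedules.** The evidence for transfer in [1], [6] is empirical. Generalization bounds for data-driven tuning, such as [8], concern new tasks drawn from the training distribution. Our guarantee holds for each task in the class. Wu et al. [7] showed that tuning the LR by short lookahead is biased, and greedy line search can be arbitrarily slower than the best constant LR on least squares [12].

**High-dimensional dynamics and optimal schedules.** The description of one-pass SGD by differential equations goes back to the statistical physics literature [9]. Rigorous versions include [10], [11] for general covariance, and [12] for adaptive LRs. Lemma 2 below is a variant of these results. Optimal schedules have been derived for committee machines [13] and for power-law regression [14], [15], [16]. These derivations take the task's dynamics as given. Empirical laws predict loss curves across schedules by fitting a chosen functional form [17]. To our knowledge, no earlier scheduler is proved to reach the optimal final loss on unknown non-convex tasks from loss values alone.

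**Identification from one trajectory.** We use the expansion of Chen [18] and Fliess [19]. Regression on its features appears in [22]. The closest precedent for our probe is the theory of universal inputs, due to Sussmann [20] and Wang and Sontag [21]. They show that a single input can distinguish analytic systems when outputs are exact. We need a quantitative version for noisy outputs, which is Lemma 1. Its proof uses the determinant argument from linear bandits [23]. Our analytic continuation uses a logarithmic map as in Barvinok's interpolation method [24], and our lower bound is in the spirit of moment matching [25].

## 3 Probe-and-Plan

Fix $B\ge2$. Throughout, $c,C>0$ depend only on $B$ and may change between occurrences.

An input is $x\sim N(0,\Sigma)$ in $\mathbb R^d$, and $\xi$ is an independent noise variable. Let $\Theta=[W,V]\in\mathbb R^{d\times p}$. The block $W$ is the trained first layer and has at least one column. The block $V$ is fixed and generates the labels. All other trained parameters form a vector $a\in\mathbb R^{p'}$. Here $p,p'\le B$, and $V$ or $a$ may be absent.

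The loss of a sample is $\psi(u,a,\xi)$ with $u=\Theta^\top x$. The function $\psi$ combines the architecture, the loss function and the labeling rule. Let $\gamma\in\mathbb R^p$ be its gradient in the trained coordinates of $u$, padded with zeros. The class $\mathcal T_d(B)$ consists of all tasks with the following properties.

**(A1)** $\|\Sigma\|\le B$, $\operatorname{tr}\Sigma\ge d/B$ and $V^\top\Sigma V\succeq I/B$. The initialization is $W_0=\bar W+Z/\sqrt d$, where $Z$ has independent standard Gaussian entries. The quantities $\bar W,V,a_0$ are deterministic, and $\|[\bar W,V]\|\le B$.

**(A2)** $\psi$ is continuously differentiable in the trained coordinates of $u$. Both $\psi$ and $\gamma$ extend holomorphically in $a$ to $|\operatorname{Im}a|<1/B$, where $|\psi|+|\gamma|^2\le B(1+|u|^2)$.

**(A3)** For real $a$, the map $u\mapsto\mathbb E_\xi\gamma$ is $B$-Lipschitz.

No analyticity in $u$ is assumed. For suitable $B$, the class contains:

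- linear regression with bounded noise;
- logistic regression with logistic labels;
- committee machines with smooth bounded activations;
- tanh networks of fixed width and depth with squared loss, a smooth bounded teacher and bounded noise, whose upper weights are frozen or trained through a bounded reparametrization such as $\tanh(a)$.

Write $\theta=(W,a)$ and let $F(\theta)=\mathbb E\psi$ be the population loss. For $T\le Bd$ steps, SGD draws a fresh sample and performs

$$\theta_{t+1}=\theta_t-\frac{\alpha_t}{d}\nabla_\theta\psi(\Theta_t^\top x_t,a_t,\xi_t),\qquad \alpha_t\in[0,B].\tag{1}$$

The training loss at step $t$ is $f_t=\psi(\Theta_t^\top x_t,a_t,\xi_t)$.

### 3.1 Existing LR Schedule Strategies

A scheduler is **admissible** if it chooses $\alpha_t$ before sample $t$ is drawn. It may use the full description of the task, the weights, past samples, and independent validation data or pilot runs. Admissible schedulers include every tuned pre-set schedule and the optimal feedback controller for the task.

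A scheduler is **loss-only** if $\alpha_t$ depends only on $d,T,B$, the losses $f_0,\dots,f_{t-1}$ and its own randomness. MLR-SNet has this form when its input is delayed by one step.

### 3.2 Proposed Probe-and-Plan Method

#### 3.2.1 Formulation

We identify $(\alpha_0,\dots,\alpha_{t-1})$ with the function equal to $\alpha_s$ on $[s/d,(s+1)/d)$ and to zero after time $t/d$. Put

$$v_1(\alpha)=2\alpha^2-\alpha,\qquad v_2(\alpha)=4(\alpha-\alpha^2).$$

The vector $(v_1,v_2)$ equals $(1,0)$ at LR $1$, equals $(0,1)$ at LR $1/2$, and vanishes at LR $0$. For a word $w\in\{1,2\}^j$, define the feature

$$S_w(\alpha)=\int_{0<\tau_1<\dots<\tau_j}\prod_{i=1}^j v_{w_i}(\alpha(\tau_i))\,d\tau,\qquad S_\emptyset=1.$$

Over short times, the loss is close to a linear function of these features. The coefficients depend on the task and can be estimated by regression, provided the probe is well conditioned.

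Fix a level $n$. For a word $\omega=\ell_1\cdots\ell_M$ over $\{1,2\}$, let $S(\omega)=(S_w)_{|w|\le n}$ be the features of the schedule that holds the LRs $1/\ell_1,\dots,1/\ell_M$ for one time unit each.

**Lemma 1.** *For all large $n$ there is a word $\omega$ of length $M\le16^n$, computable in $e^{O(n)}$ arithmetic operations, such that every vector $b=(b_w)_{|w|\le n}$ satisfies*

$$\|b\|_2\le2^{5n^2}\max_{0\le i\le M}|\langle b,S(\ell_1\cdots\ell_i)\rangle|.$$

The feature expansion need not converge over the whole horizon, so we reweight it. Let $\varrho=\varrho(B)\in(0,1/3]$ be the constant in Lemma 3. For even $n$, set

$$\kappa=1-e^{-1-1/\varrho},\qquad \varphi(z)=-\varrho\log(1-\kappa z),\qquad z_1=(1-e^{-1/\varrho})/\kappa<1,$$

$$\mu_j=\sum_{l=j}^{n/2}z_1^{\,l}\,[z^l]\varphi(z)^j,$$

where $[z^l]$ extracts a Taylor coefficient. Given estimated coefficients $\hat c_w$, the predicted final loss of a schedule is

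$$\hat J(\alpha)=\sum_{|w|\le n/2}\mu_{|w|}\,\hat c_w\,S_w(\alpha).\tag{2}$$

#### 3.2.2 Learning Algorithm

> **Algorithm 1: Probe-and-Plan**
>
> **Input:** $d,T,B$.
>
> 1. Set $n=2\lfloor\sqrt{\log d}/22\rfloor$ and $\Delta=\lceil de^{-16n}\rceil/d$. Take $\omega=\ell_1\cdots\ell_M$ from Lemma 1.
> 2. **Probe.** For $i=0,\dots,M$, run $\Delta d$ steps at LR $1/\ell_i$ (skip this for $i=0$). Then run $\lceil\sqrt d\rceil$ steps at LR $0$, and let $y_i$ be their average loss.
> 3. **Fit.** Let $\hat b$ minimize $\sum_i(y_i-\langle b,S(\ell_1\cdots\ell_i)\rangle)^2$. Set $\hat c_w=\hat b_w\Delta^{-|w|}$.
> 4. **Plan.** Choose the remaining LRs in $[0,B]$ to minimize $\hat J(\alpha_0,\dots,\alpha_{T-1})$, breaking ties lexicographically.

If $T$ is shorter than the probe, the run simply ends at step $T$.

**Remark.** The probe is the same for all tasks and horizons. The scheduler never estimates the covariance, the architecture or the weights, and it never resets SGD.

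## 4 Theoretical Results

Every statement below holds for all $d\ge d_0(B)$.

### 4.1 Prediction of Unseen LR Schedules

**Theorem 1.** *The probe takes at most $d\exp(-c\sqrt{\log d})$ steps. Take any task in $\mathcal T_d(B)$ and compute $\hat J$ from the completed probe. Let $(\theta_t,\alpha_t)$ be a run of any admissible scheduler on this task. With probability at least $1-d^{-1/5}$,*

$$\max_{t\le Bd}\big|F(\theta_t)-\hat J(\alpha_0,\dots,\alpha_{t-1})\big|\le\exp(-c\sqrt{\log d}).$$

The prediction thus covers LRs and times that the probe never visits.

### 4.2 Transferability to Heterogeneous Tasks

**Theorem 2.** *Take any task in $\mathcal T_d(B)$ and any $T\le Bd$. Let $\theta_T$ be produced by Algorithm 1, and let $\theta'_T$ be produced by any admissible scheduler. With probability at least $1-d^{-1/5}$,*

$$F(\theta_T)\le F(\theta_T')+\exp(-c\sqrt{\log d}).$$

The comparison is with the globally best schedule for the task, even when the loss is non-convex. The regret decays faster than every power of $1/\log d$.

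### 4.3 How Well Can Any Loss-Only Scheduler Transfer?

**Theorem 3.** *Let $T=d$. There are two tasks in $\mathcal T_d(B)$, each with isotropic inputs, one trained neuron and a bounded loss, with the following property. For every loss-only scheduler, on one of the two tasks and with probability at least $1/3$,*

$$F(\theta_T)\ge F(\theta'_T)+\exp(-14\sqrt{\log d}),$$

*where $\theta'_T$ is produced by a constant LR, either $0$ or $1$.*

Theorems 2 and 3 together show that the smallest regret that can be guaranteed on $\mathcal T_d(B)$ with probability $3/4$ is

$$\exp\big(-\Theta(\sqrt{\log d})\big).$$

The lower bound applies even if the scheduler knows the two tasks in advance. No amount of meta-training can therefore improve it.

## 5 Further Analysis on Probe-and-Plan

### 5.1 Computational Complexity Analysis

Constructing the probe and solving the regression take $d^{o(1)}$ operations. Step 4 is a global minimization, and we do not claim that it is efficient. A coarser search is efficient.

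**Theorem 4.** *Step 4 can be replaced by a search using $d^{o(1)}$ arithmetic operations. Theorem 2 then holds with regret $C(\log d)^{-1/2}$.*

### 5.2 Why Is Long Memory Needed?

Shu et al. [1] observed that a recurrent scheduler outperforms a memoryless one. The next result gives a worst-case separation of this kind.

**Theorem 5.** *Let $T=d$ and $1\le K\le\sqrt d$. Suppose that $\alpha_t$ is a deterministic function of $t$ and $f_{t-K},\dots,f_{t-1}$. On some task in $\mathcal T_d(B)$, with probability $1-o(1)$, this scheduler has regret at least $c/\sqrt K$ against a constant LR.*

This includes all pre-set schedules. Their worst-case regret stays bounded away from zero, while that of Algorithm 1 vanishes.

## 6 Conclusion and Discussion

For one-pass SGD on smooth Gaussian multi-index tasks, training losses suffice to schedule the LR as well as full knowledge of the task does, in the limit of large dimension. The optimal regret is $\exp(-\Theta(\sqrt{\log d}))$.

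The results have several limits:

- The constants in the two exponents do not match, and the threshold $d_0(B)$ is far beyond practical dimensions.
- We prove nothing about a trained MLR-SNet itself.
- We do not cover growing width, ReLU activations, or horizons longer than $O(d)$.
- Competitors may not use the loss of the current sample, since that would reweight the objective.

A natural next case is multi-pass training, whose high-dimensional dynamics are described in [26].

## Appendix: Analysis of Probe-and-Plan

### A.1 Proof of Lemma 1

We work in the algebra generated by two non-commuting symbols $e_1,e_2$, with all monomials of degree above $n$ set to zero. Its basis is $(e_w)_{|w|\le n}$, and its dimension is $D=2^{n+1}-1$. Splitting the defining integrals at the switching times gives

$$S(\ell_1\cdots\ell_M)=\exp(e_{\ell_1})\cdots\exp(e_{\ell_M}).$$

Thus $S(\omega\omega')=S(\omega)S(\omega')$. The coefficients of $S(\omega)$ and of $S(\omega)^{-1}$ have $\ell_1$ norm at most $\sum_{j\le n}|\omega|^j/j!\le(1+|\omega|)^n$.

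**Step 1: every word has an informative short extension.** We have

$$e_i=\sum_{l=1}^n\frac{(-1)^{l+1}}{l}\,(S(i)-1)^l.$$

Multiply these identities to obtain $e_w$. Products with more than $n$ factors $S(i)-1$ vanish, and at most $2^n$ products remain. Each expands into at most $2^n$ signed terms $S(\omega')$ with $|\omega'|\le n$. Hence $e_w$ is a combination of such terms whose coefficients have $\ell_1$ norm at most $4^n$.

Put $R=(8\cdot16^n)^n$, and suppose $|\omega|\le16^n$. Write $e_w=S(\omega)\cdot S(\omega)^{-1}e_w$ and expand the second factor in this way. Since $4^n(1+|\omega|)^n\le R$, we obtain

$$\|b\|_\infty\le R\max_{|\omega'|\le n}|\langle b,S(\omega\omega')\rangle|\qquad\text{for all }b.\tag{3}$$

**Step 2: greedy construction.** Start with the empty word $\omega$ and the matrix $\Lambda=R^{-4}I$. Suppose some $\omega'$ with $|\omega'|\le n$ satisfies

$$S(\omega\omega')^\top\Lambda^{-1}S(\omega\omega')\ge1.$$

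Then add $S(\omega\omega')S(\omega\omega')^\top$ to $\Lambda$, replace $\omega$ by $\omega\omega'$, and repeat.

Each round at least doubles $\det\Lambda$. After $k\le16^n/n$ rounds, every added vector has norm at most $R$, so

$$2^k\le(1+kR^6)^D.$$

This forces $k=O(n^22^n)$. For large $n$, the procedure therefore stops well before $16^n/n$ rounds. The final word has length at most $16^n$, and the total work is $e^{O(n)}$.

**Step 3: conditioning.** At termination, the Cauchy–Schwarz inequality gives $\langle b,S(\omega\omega')\rangle^2\le b^\top\Lambda b$ whenever $|\omega'|\le n$. Let $\mathfrak m$ be the maximum in the lemma. Every added vector comes from a prefix of the final word, so (3) yields

$$\|b\|_2^2\le DR^2\big(R^{-4}\|b\|_2^2+k\,\mathfrak m^2\big).$$

Since $D/R^2\le1/2$, we get $\|b\|_2\le\sqrt{2Dk}\,R\,\mathfrak m\le2^{5n^2}\mathfrak m$ for large $n$. ∎

### A.2 Proof of Theorem 1

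We first describe the mean dynamics. Put $Q_j=\Theta^\top\Sigma^j\Theta$ and $s_j=\operatorname{tr}(\Sigma^j)/d$. The state $q=(a,Q_1,Q_2,\dots)$ lies in the Hilbert space with norm

$$\|q\|^2=|a|^2+\sum_{j\ge1}(2B)^{-2j}\|Q_j\|_F^2.$$

With $u\sim N(0,Q_1)$, define

$$h(q)=\mathbb E\psi,\qquad \Gamma(q)=Q_1^{-1}\mathbb E[u\gamma^\top],\qquad G(q)=\mathbb E[\gamma\gamma^\top].$$

Then $F(\theta)=h(q)$. In this appendix, a schedule is any measurable map $\alpha:[0,B]\to[0,B]$. Let $\bar q$ start at $\mathbb Eq_0$ and solve

$$\dot a=-\alpha\,\mathbb E\nabla_a\psi,\qquad \dot Q_j=-\alpha(Q_{j+1}\Gamma+\Gamma^\top Q_{j+1})+\alpha^2s_{j+1}G.\tag{4}$$

We abbreviate this as $\dot q=\alpha\mathcal A(q)+\alpha^2\mathcal D(q)$.

**Lemma 2.** *There are $r=r(B)>0$ and a convex set $\mathcal K$ of real states with the following properties.*

*(i) For every schedule, $\bar q$ exists on $[0,B]$ and stays in $\mathcal K$.*

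*(ii) $\mathcal A,\mathcal D,h$ are holomorphic and bounded by $C$ on the complex $r$-neighborhood of $\mathcal K$.*

*(iii) For every admissible scheduler, with $\bar q$ driven by its realized schedule,*

$$\mathbb E\Big[1\wedge\max_{t\le Bd}\|q_t-\bar q(t/d)\|^2\Big]\le C/d.$$

*Proof.* (i) Let $P$ project $\mathbb R^p$ onto the trained coordinates. Let $\lambda_i$ be the eigenvalues of $\Sigma$, and let $\bar\theta_i$ be the rows of $[\bar W,V]$ in its eigenbasis. System (4) is solved by $Q_j=\sum_i\lambda_i^jY_i$, where

$$Y_i(0)=\bar\theta_i\bar\theta_i^\top+P/d,\qquad \dot Y_i=-\alpha\lambda_i(Y_i\Gamma+\Gamma^\top Y_i)+\alpha^2\lambda_iG/d.$$

As long as $Q_1\succ0$, Gaussian integration by parts and (A3) give $\|\Gamma\|\le B$. Also, (A2) gives $\operatorname{tr}G\le B(1+\operatorname{tr}Q_1)$.

Let $\dot\Phi_i=-\alpha\lambda_i\Phi_i\Gamma$ with $\Phi_i(0)=I$. Variation of constants gives

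$$Y_i\succeq\Phi_i^\top Y_i(0)\Phi_i\succeq\Phi_i^\top P\Phi_i/d.$$

Gronwall's inequality gives $\sum_i\operatorname{tr}Y_i\le C$, so $\|Q_j\|_F\le CB^j$.

Since $\Gamma=\Gamma P$, we have $\Phi_i(I-P)=I-P$. Hence $P\Phi_i=P\Phi_iP$ solves a linear equation with bounded coefficients on the range of $P$. It follows that $|P\Phi_i\zeta|\ge c|P\zeta|$ for all $\zeta\in\mathbb R^p$. Using $\operatorname{tr}\Sigma\ge d/B$, we get

$$\zeta^\top Q_1\zeta\ge c|P\zeta|^2.$$

The untrained block of $Q_1$ remains $V^\top\Sigma V$, so also

$$(\zeta^\top Q_1\zeta)^{1/2}\ge B^{-1/2}|(I-P)\zeta|-C|P\zeta|.$$

Together these bounds give $Q_1\succeq cI$. Take $\mathcal K$ to be the set of real states with $Q_1\succeq cI$ and $\|Q_j\|_F\le CB^j$ for all $j$. The solution stays in $\mathcal K$, and by (ii) it extends to all of $[0,B]$.

(ii) On a small complex neighborhood of $\{cI\preceq Q_1\preceq CI\}$, the Gaussian density is holomorphic in $Q_1$ and bounded by $Ce^{-c|u|^2}$. By (A2) and Cauchy's estimate, $\psi$, $\gamma$ and $\nabla_a\psi$ are holomorphic in $a$ on a smaller strip, with at most quadratic growth in $u$. Integration shows that $h,\Gamma,G,\mathbb E\nabla_a\psi$ are holomorphic and bounded. Finally, the shift $(Q_j)\mapsto(Q_{j+1})$ has norm at most $2B$, and $s_j\le B^j$. This proves (ii). By Cauchy's estimate, $\mathcal A,\mathcal D,h$ are also $C$-Lipschitz on the $r/2$-neighborhood.

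(iii) Gaussian variance formulas give $\mathbb E\|q_0-\mathbb Eq_0\|^2\le C/d$. One SGD step changes $Q_j$ by

$$-\frac{\alpha_t}{d}\big(\Theta^\top\Sigma^jx\gamma^\top+\gamma x^\top\Sigma^j\Theta\big)+\frac{\alpha_t^2}{d^2}(x^\top\Sigma^jx)\gamma\gamma^\top.$$

Suppose $q_t$ is within $r/2$ of $\mathcal K$. Then:

- Conditioning on $u$ gives $\mathbb E[\Theta^\top\Sigma^jx\gamma^\top]=Q_{j+1}\Gamma$.
- The Gaussian vector $\Theta^\top\Sigma^jx$ has covariance at most $B^{2j}Q_1$.
- The variable $x^\top\Sigma^jx$ has mean $ds_{j+1}$ and centered $L^4$ norm at most $CB^j\sqrt d$.
- Every fixed moment of $\gamma$ and $\nabla_a\psi$ is bounded.

Since $\alpha_t$ is fixed before the sample is drawn,

$$q_{t+1}-q_t=d^{-1}\big(\alpha_t\mathcal A+\alpha_t^2\mathcal D\big)(q_t)+O(d^{-3/2})+\epsilon_t,$$

where $\epsilon_t$ is a martingale difference with conditional second moment at most $C/d^2$. The increments of $\bar q$ obey the same formula without $\epsilon_t$.

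Stop when $\|q_t-\bar q(t/d)\|$ first exceeds $r/2$. Doob's inequality and the discrete Gronwall inequality bound the second moment of the maximal stopped error by $C/d$. Markov's inequality then bounds the probability of stopping by $C/d$. ∎

Define $J(\alpha)=h(\bar q(B))$. By Lemma 2, every admissible run satisfies, with probability $1-O(d^{-1/2})$,

$$\max_t|F(\theta_t)-J(\alpha_0,\dots,\alpha_{t-1})|\le Cd^{-1/4}.\tag{5}$$

Gronwall's inequality also gives

$$|J(\alpha)-J(\alpha')|\le C\|\alpha-\alpha'\|_{L^1}.\tag{6}$$

Set $X_1=\mathcal A+\mathcal D$ and $X_2=\mathcal A/2+\mathcal D/4$. Then

$$\alpha\mathcal A+\alpha^2\mathcal D=v_1(\alpha)X_1+v_2(\alpha)X_2.$$

Viewing these fields as differential operators, put $c_w=(X_{w_1}\cdots X_{w_j}h)(\bar q(0))$ for $w\in\{1,2\}^j$.

**Lemma 3.** *There is $\varrho=\varrho(B)\in(0,1/3]$ such that, for every schedule $\alpha$ and every even $n\ge2$,*

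$$\Big|J(\alpha)-\sum_{|w|\le n}c_wS_w(\alpha)\Big|\le C\Big(C\int(|v_1(\alpha)|+|v_2(\alpha)|)\Big)^{n+1},\tag{7}$$

$$\Big|J(\alpha)-\sum_{|w|\le n/2}\mu_{|w|}c_wS_w(\alpha)\Big|\le Ce^{-cn}.\tag{8}$$

*Moreover, $|\mu_j|\le n2^{n/2}$ for $j\le n/2$.*

*Proof.* Apply Cauchy's estimate $j$ times, shrinking the neighborhood by $r/j$ each time. This gives

$$|X_{w_1}\cdots X_{w_j}h|\le C(Cj/r)^j\le C^{j+1}j!\qquad\text{on }\mathcal K.$$

Now iterate the identity $g(\bar q(\tau))=g(\bar q(0))+\sum_i\int_0^\tau v_i\,(X_ig)(\bar q)$, starting from $g=h$. The remainder consists of $(n+1)$-fold ordered integrals. The ordering supplies a factor $1/(n+1)!$, which proves (7).

For (8), multiply the right side of (4) by a scalar $s$, and call the final loss $J_\alpha(s)$. For real $s\in(0,1]$, this is the response to the compressed schedule $\alpha(\tau/s)$, so the trajectory stays in $\mathcal K$. The same is trivially true at $s=0$.

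By Gronwall's inequality, there is $\varrho\le1/3$ such that the trajectory stays within $r/2$ of $\mathcal K$ for all complex $s$ within $2\varrho$ of $[0,1]$. On this region, $J_\alpha$ is holomorphic and bounded by $C$, uniformly in $\alpha$. By (7), its $j$-th Taylor coefficient at zero is $\sum_{|w|=j}c_wS_w(\alpha)$.

For $|z|<1$, we have $-\varrho\log2<\operatorname{Re}\varphi(z)<1+\varrho$ and $|\operatorname{Im}\varphi(z)|<\pi\varrho/2$. Hence $\varphi$ maps the unit disc into the region above. Also $\varphi(0)=0$ and $\varphi(z_1)=1$.

The Taylor coefficients of $J_\alpha\circ\varphi$ are therefore bounded by $C$. Its Taylor polynomial of degree $n/2$, evaluated at $z_1$, is exactly the sum in (8). The tail is at most $Cz_1^{n/2}/(1-z_1)$, which proves (8). The bound on $\mu_j$ follows from $|\varphi|\le2$. ∎

We now prove Theorem 1. The probe lasts for time

$$\delta_{\rm pr}=M\Delta+(M+1)\lceil\sqrt d\rceil/d\le e^{-n}.$$

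During each pause the weights are fixed, and the losses are conditionally independent. Their variance is at most $C$ while the state is near $\mathcal K$. Apply Chebyshev's inequality to the $M+1=d^{o(1)}$ pauses, and use (5). With probability $1-d^{-1/4+o(1)}$, each $y_i$ is within $Cd^{-1/8}$ of the value of $J$ on the corresponding prefix of the probe.

Pauses do not change the features. Put $b_w=c_w\Delta^{|w|}$. Then (7) gives

$$|y_i-\langle b,S(\ell_1\cdots\ell_i)\rangle|\le Cd^{-1/8}+C(CM\Delta)^{n+1}\le e^{-13n^2}.$$

The last step uses $\log d\ge121n^2$ and $M\Delta\le2\cdot16^ne^{-16n}$, together with $16-\log16>13$.

Least squares projects the error vector orthogonally. Therefore

$$\max_i|\langle\hat b-b,S(\ell_1\cdots\ell_i)\rangle|\le\sqrt{M+1}\,e^{-13n^2}.$$

For $|w|\le n/2$ we have $\Delta^{-|w|}\le e^{8n^2}$. Lemma 1 now yields

$$|\hat c_w-c_w|\le2^{5n^2}\sqrt{M+1}\;e^{8n^2-13n^2}\le e^{-n^2}.$$

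Finally, $\sum_{|w|=j}|S_w(\alpha)|\le C^j/j!$ for every schedule. Combining this with (8) and the bound on $\mu_j$ gives

$$\sup_\alpha|\hat J(\alpha)-J(\alpha)|\le Ce^{-cn}.\tag{9}$$

Equations (5) and (9) prove the theorem, after decreasing $c$. ∎

### A.3 Proof of Theorem 2

Work on the event where (9) holds and (5) holds for both runs. Its probability is at least $1-d^{-1/5}$ for large $d$.

Let $\alpha$ be the schedule of Algorithm 1 and $\alpha'$ the competitor's realized schedule. Let $\alpha''$ follow the probe and then agree with $\alpha'$. Step 4 ensures $\hat J(\alpha)\le\hat J(\alpha'')$. By (9) and (6),

$$J(\alpha)\le J(\alpha'')+Ce^{-cn}\le J(\alpha')+C\delta_{\rm pr}+Ce^{-cn}.$$

Now apply (5) to both runs. If $T$ is shorter than the probe, (6) directly gives $|J(\alpha)-J(\alpha')|\le C\delta_{\rm pr}$. ∎

### A.4 Proof of Theorem 3

The two tasks look alike until SGD has moved a small distance. Moving that far is harmful on one task and necessary on the other.

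**Step 1: the tasks.** Take $\Sigma=I$, $p=1$ and $\bar W=0$, with no $V$ or $a$. The state reduces to $Q=|W|^2$, and $\bar Q(0)=1$. Set

$$m=2\lceil\sqrt{\log d}\rceil,\qquad\beta=8^{-m},\qquad\eta=\beta\,40^{-m},\qquad\delta=e^{-m}.$$

Let $g(Q)=e^{-1/2}-e^{-Q/2}$, and expand

$$g(Q)^m=\sum_{j=0}^mp_je^{-jQ/2},\qquad |p_j|\le2^m.$$

For $\sigma\in\{+1,-1\}$, the noise $\xi$ selects one of two sample types with equal probability. All angle densities below are relative to the uniform law on the circle.

- **Type 0.** The loss is $\cos(u+U)$, where $U$ has density $1-\eta\cos U$.
- **Type 1.** An index $j$ is uniform on $\{0,\dots,m\}$, and the loss is $m^{-1}\cos(\sqrt j\,u+U)$. Given $j$, the phase $U$ has density $1+\sigma\beta(m+1)p_j\cos U$.

These are valid densities. The loss and its first two derivatives in $u$ are bounded by $1$, so both tasks belong to $\mathcal T_d(B)$.

Let $\vartheta$ be the argument of the cosine modulo $2\pi$. Since $u\sim N(0,Q)$, its density given the type is

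$$1-\eta e^{-Q/2}\cos\vartheta\quad\text{(type 0)},\qquad 1+\sigma\beta g(Q)^m\cos\vartheta\quad\text{(type 1)}.\tag{10}$$

The population loss is therefore

$$h_\sigma(Q)=-\frac\eta4e^{-Q/2}+\frac{\sigma\beta}{4m}g(Q)^m.$$

Even conditionally on $j$, the angle density has no second harmonic. Hence $G=\frac14+\frac1{8m}$ is constant. Also $\Gamma=\mathbb E\,\partial_u^2\psi=2h_\sigma'$, so (4) becomes

$$\dot{\bar Q}_\sigma=-4\alpha\bar Q_\sigma h_\sigma'(\bar Q_\sigma)+G\alpha^2.$$

For $Q\ge0$ we have $|g|\le1$ and $|g'|\le1/2$, so $|h_\sigma'|\le\beta$. With $N(\tau)=\int_0^\tau\alpha^2$, it follows that

$$\bar Q_\sigma(\tau)=1+GN(\tau)+O(\beta),\qquad0\le\tau\le1.\tag{11}$$

Note that $\beta=o(\delta)$.

**Step 2: indistinguishability.** Reveal the type and the angle of each sample to the scheduler. These determine the loss. Stop the transcript just before the first sample whose LR would bring $N$ to $\delta$ or above. The event $\mathcal E=\{N(1)\ge\delta\}$ is determined by this transcript and the scheduler's randomness.

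Before the stop, (11) gives $|g(\bar Q_\sigma)|\le C\delta$. Since $m^2\ge4\log d$, we have $(C\delta)^{m-1}\le d^{-3}$. Let $\bar Q_0$ solve the same equation with $\sigma=0$ and the same LRs. Gronwall's inequality gives $|\bar Q_\sigma-\bar Q_0|\le Cd^{-3}$ before the stop.

Define a reference process that draws each observation from (10) with $\sigma=0$ and $Q=\bar Q_0(t/d)$. This is a function of the transcript alone, and its angle densities are at least $1/2$.

Now condition on the full past under task $\sigma$, including the current value $Q_t=|W_t|^2$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the next observation has divergence from the reference at most

$$C\eta^2\big(e^{-Q_t/2}-e^{-\bar Q_0/2}\big)^2+C\beta^2g(Q_t)^{2m}\le C\beta^2m^2\big(1\wedge|Q_t-\bar Q_\sigma|^2\big)+Cd^{-6}.$$

By convexity, conditioning only on the transcript cannot increase the expected divergence. The chain rule and Lemma 2(iii) bound the total divergence over $d$ steps by $C\beta^2m^2+Cd^{-5}=o(1)$.

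Pinsker's inequality, applied to each task, gives $\mathbb P_+(\mathcal E)-\mathbb P_-(\mathcal E)=o(1)$. Consequently,

$$\max\{\mathbb P_+(\mathcal E),\ \mathbb P_-(\mathcal E^c)\}\ge\tfrac12-o(1).\tag{12}$$

**Step 3: regret.** Consider task $+$ on the event $\mathcal E$. Equation (11) gives $\bar Q_+(1)\ge1+\delta/5$. Since $m$ is even and $g(1)=0$,

$$h_+(\bar Q_+(1))\ge h_+(1)+c\eta\delta.$$

The constant LR $0$ attains $h_+(1)$.

Now consider task $-$ on the event $\mathcal E^c$. Here $|g(\bar Q_-(1))|\le C\delta$, so $h_-(\bar Q_-(1))\ge-\eta$. The constant LR $1$ ends at $\bar Q_-(1)\ge1.2$, where $g>1/20$. Its value is at most

$$-\frac{\beta\,20^{-m}}{4m}=-\frac{2^m}{4m}\,\eta\le-2\eta.$$

In either case the gap in $J$ is at least $c\eta\delta=c(320e)^{-m}$. Since $2\log(320e)<14$, this exceeds $\exp(-14\sqrt{\log d})+Cd^{-1/4}$ for large $d$. Equations (5) and (12) complete the proof. ∎

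### A.5 Proof of Theorem 4

Put $\varepsilon=(\log d)^{-1/2}$, and divide the time after the probe into blocks of length at most $\varepsilon$, with all but the last of length $\varepsilon$.

On one block, let $m_1$ and $m_2$ be the averages of $\alpha$ and $\alpha^2$. Replace $\alpha$ by the LR $m_2/m_1\le B$ for a fraction $m_1^2/m_2\le1$ of the block, followed by LR $0$. If $m_1=0$, use LR $0$ throughout.

Both averages are preserved. Starting from the same state, the two versions of the block therefore end within $O(\varepsilon^2)$ of each other. By Gronwall's inequality, replacing all blocks changes $J$ by $O(\varepsilon)$.

Round the LRs and fractions down to multiples of $\varepsilon$, and round the switching times to SGD steps. By (6), this costs another $O(\varepsilon)$. The resulting family has $(C/\varepsilon^2)^{C/\varepsilon}=d^{o(1)}$ members. Each value of $\hat J$ takes $e^{O(n)}$ operations, using the product formula for features of piecewise constant schedules.

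Search this family in Step 4. The proof of Theorem 2 then applies with an additional error $O(\varepsilon)$. ∎

### A.6 Proof of Theorem 5

Use the one-neuron setting of Section A.4 with loss $\cos(u+U)$. Now $U$ has density $1+\sigma\varepsilon\cos U$, where $\varepsilon=c_0/\sqrt K$ and $c_0=c_0(B)$ is small. The same calculation gives

$$h_\sigma(Q)=\frac{\sigma\varepsilon}{2}e^{-Q/2},\qquad \bar Q_\sigma(1)=1+\frac N2+O(\varepsilon),\qquad N=\frac1d\sum_{t<d}\alpha_t^2.$$

Let $N_0$ be the expectation of $N$ when all angles are independent and uniform. It does not depend on $\sigma$.

Given the full past, each angle has divergence at most $\varepsilon^2$ from the uniform law. Thus any $K$ consecutive angles, conditionally on the history before them, are within $\varepsilon\sqrt K=c_0$ of independent uniform angles in total variation.

Let $\mathcal F_t$ be the history before sample $t$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. It follows that

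$$\Big|\frac1d\sum_t\mathbb E[\alpha_t^2\mid\mathcal F_{t-K}]-N_0\Big|\le B^2c_0.$$

The variables $\alpha_t^2-\mathbb E[\alpha_t^2\mid\mathcal F_{t-K}]$ are bounded, and they are uncorrelated at lags of $K$ or more. Their average therefore has variance $O(K/d)=o(1)$. For small $c_0$, we obtain $|N-N_0|\le0.1$ with probability $1-o(1)$ on both tasks.

If $N_0\ge1/2$, choose $\sigma=-1$, so that $h_\sigma$ is increasing. The scheduler ends at $\bar Q\ge1.1$, while LR $0$ ends at $\bar Q=1$.

If $N_0<1/2$, choose $\sigma=+1$, so that $h_\sigma$ is decreasing. The scheduler ends at $\bar Q\le1.35$, while LR $1$ ends at $\bar Q\ge1.45$.

By Lemma 2(iii), the actual values of $Q$ differ from these by $o(1)$ with probability $1-o(1)$. In either case the regret is at least $c\varepsilon$, which is of order $1/\sqrt K$. ∎
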